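# Linear Convergence and Worst-Case Limits of Diminishing Smoothing for MRF Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smoothed Sequential Tree-Reweighted Message Passing algorithm (S-TRWS) for the linear programming relaxation of MRF energy minimization. Savchynskyy, Schmidt, Kappes and Schnörr proposed to lower its smoothing parameter along with the duality gap. Their convergence theorem gives no rate.

We show that control of the smoothing parameter alone makes the duality gap converge linearly, at a rate independent of the potentials. No uniqueness or non-degeneracy of the solution is assumed. The same algorithm satisfies an $O(1/\sqrt t)$ bound on the gap per node, with a constant independent of the size of the graph. Conversely, on certain grid models with $O(\log(1/\varepsilon))$ nodes, every diminishing schedule needs $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ iterations to reach precision $\varepsilon$.

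## 1 INTRODUCTION

A most probable labeling of a pairwise Markov random field is a solution of

$$\min_{x}\ \sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v).\tag{1}$$

This problem is NP-hard and is commonly replaced by its linear programming (LP) relaxation over the local polytope [4]. Block-coordinate ascent on the dual, notably TRW-S [2], is fast in practice but can stop short of the optimum. Its smoothed version S-TRWS [3] does not stall, but it solves a perturbed problem. Earlier analyses treat the smoothing parameter, or temperature, in one of two ways.

(i) **Fixed smoothing.** Rates for smooth message passing were obtained in [5, 6, 7]. For $m$ edges, with the number of labels and the size of the potentials fixed, Lee et al. [7] reach a feasible $\varepsilon$-optimal point in expectation after $\tilde O(m^5/\varepsilon^3)$ updates, or $\tilde O(m^{9/2}/\varepsilon^2)$ with acceleration. Peyré [8] gives sublinear dual rates for two-block Kullback–Leibler projections. For Sinkhorn's algorithm, Wang [9] reaches dual error $\tilde O(\varepsilon)$ in $O(1/\varepsilon)$ iterations, with instance-dependent constants.

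(ii) **Diminishing smoothing.** Savchynskyy et al. [1] tie the temperature to the duality gap. Their main result [1, Thm. 4] asserts convergence to the LP optimum, and they leave the slowdown caused by very large pairwise potentials to future work. Later analyses concern Sinkhorn's algorithm [10, 11, 12]. The closest is by Lipinski and Buze [12], who show that non-summability of the temperatures is a sharp condition for convergence and prove an $O(1/\sqrt t)$ rate for the rounded cost.

The resulting guarantees for the non-smooth problem are polynomial in $1/\varepsilon$. Faster rates are known for gradient methods: $O(1/\varepsilon)$ for Nesterov's scheme [13, 14], and $O(\log(1/\varepsilon))$ for multi-stage methods on polyhedral problems [15, 16]. In [16] the rate is governed by the constraint matrix alone. We obtain a guarantee of this last kind for S-TRWS with its updates unchanged.

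**Contribution.** We strengthen [1, Thm. 4] in three respects.

1. We give a schedule that certifies precision $\varepsilon$ after $O(\log(J/\varepsilon))$ sweeps, where $J$ is the range of the pairwise potentials. The constants do not depend on the potentials, so large pairwise values cost only a logarithm.

2. The same schedule attains a given gap per node in a number of sweeps independent of the size of the graph. In the setting of [7] it needs $O(m^3/\varepsilon^2)$ edge operations, deterministically.

3. We prove a lower bound for all diminishing schedules. It shows that the exponent of $\varepsilon$ in item 2 is optimal, and that the constants in item 1 must grow at least exponentially with the size of the model.

**Paper Organization.** Section 2 fixes the notation. Section 3 constructs a primal bound from one sweep. Section 4 contains the schedule and the main theorem. Section 5 proves the lower bound, and Section 6 concludes.

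## 2 PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with totally ordered nodes, finite label sets $\mathcal X_v$ with $|\mathcal X_v|\ge2$, and real potentials $\theta$. The *local polytope* $\mathcal L$ consists of all collections of distributions $\mu_v,\mu_{uv}$ such that $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. We write $E(\mu)=\langle\theta,\mu\rangle$ and $U^*=\min_{\mathcal L}E$.

A *chain* is a path along which the nodes increase. Fix a set $\mathcal C$ of chains that covers each edge once and each node $v$ exactly $N_v\ge1$ times. The rows and columns of a grid are an example, and so are the single edges of any graph without isolated nodes. The graph, the label sets and the chains form the *structure* of the model. Let $D$ be the number of coordinates of $\mu$, and put

$$n=\sum_vN_v,\qquad H=\sum_vN_v\log|\mathcal X_v|,\qquad J=\max_{uv}\operatorname{osc}\theta_{uv},$$

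where $\operatorname{osc}f=\max f-\min f$. We assume $J>0$.

We write $\mathrm{TV}(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$, so that $|\langle f,\alpha-\beta\rangle|\le\operatorname{osc}f\cdot\mathrm{TV}(\alpha,\beta)$. By gluing maximal couplings, any coupling of $(\alpha,\beta)$ is within distance $\mathrm{TV}(\alpha,\alpha')+\mathrm{TV}(\beta,\beta')$ of a coupling of $(\alpha',\beta')$.

**Dual Objective and its Smoothing.** The dual variables are vectors $\lambda^i_v\in\mathbb R^{\mathcal X_v}$ with $\sum_{i\ni v}\lambda_v^i=0$. The energy $E^i(x)$ of chain $i$ consists of its pairwise potentials and the unary potentials $\theta^i_v=\theta_v/N_v+\lambda^i_v$. Define

$$U(\lambda)=\sum_i\min_xE^i(x),\qquad \tilde U_\rho(\lambda)=\sum_i\tilde U^i_\rho,\qquad \tilde U^i_\rho=-\rho\log\sum_xe^{-E^i(x)/\rho}.$$

The value $\tilde U_\rho(\lambda)$ increases as $\rho$ decreases, and

$$U(\lambda)-\rho H\le\tilde U_\rho(\lambda)<U(\lambda)\le U^*.\tag{2}$$

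Let $I$ be the set of pairs $(i,x)$ with $x$ a labeling of chain $i$. The Gibbs distributions $q^i\propto e^{-E^i/\rho}$ form a vector $q\in\mathbb R^I$. Let $\mathcal P\subset\mathbb R^I$ be the polytope of collections of chain distributions whose marginals agree at every node. The marginals of $p\in\mathcal P$ form a point of $\mathcal L$, whose energy we denote by $E(p)$. Summing divergences and entropies $S$ over the chains gives

$$\rho\,\mathrm{KL}(p\|q)=E(p)-\rho S(p)-\tilde U_\rho(\lambda),\qquad p\in\mathcal P.\tag{3}$$

**S-TRWS Algorithm.** Let $\nu^i_v$ be the marginal of $q^i$ at $v$. The update of node $v$ is

$$\lambda^i_v:=\lambda^i_v+\rho\Big(\log\nu^i_v-\frac1{N_v}\sum_{i'\ni v}\log\nu^{i'}_v\Big).\tag{4}$$

Write $\mu_v=Z_v^{-1}\prod_{i\ni v}(\nu^i_v)^{1/N_v}$ for the normalized geometric mean. For each $i\ni v$, the update multiplies the partition function by $Z_v$ and $q^i(x)$ by $\mu_v(x_v)/\nu_v^i(x_v)$. Hence it raises $\tilde U_\rho$ by

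$$-N_v\rho\log Z_v=\rho\sum_{i\ni v}\mathrm{KL}(\mu_v\|\nu^i_v).\tag{5}$$

A *sweep* updates all nodes, in increasing or decreasing order, and takes $O(D)$ operations [2]. Its *gain* $\Gamma$ is the total increase of $\tilde U_\rho$. By (3), it lowers $\mathrm{KL}(p\|q)$ by exactly $\Gamma/\rho$ for every $p\in\mathcal P$, an instance of Csiszár's identity [18]. All runs start at $\lambda=0$.

## 3 UPPER BOUNDS ESTIMATION

The primal bound of [14, 1] reads all marginals at the same dual point. On a long chain, small updates can add up to a large change of a marginal, which obstructs a size-independent analysis. We therefore record each marginal when its node is visited.

**Staggered Primal Estimate.** From now on, $\nu^i_v$ and $\mu_v$ denote the marginals immediately before and after the update of $v$ in a given sweep. The *residual* of the sweep is $r=\sum_v\sum_{i\ni v}\mathrm{TV}(\nu^i_v,\mu_v)\le n$. By (5) and the inequalities of Pinsker and Cauchy–Schwarz,

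$$\Gamma\ge2\rho r^2/n.\tag{6}$$

Put $\hat\mu_v=N_v^{-1}\sum_{i\ni v}\nu^i_v$. As in [14], let $\hat\mu_{uv}$ be a coupling of $\hat\mu_u$ and $\hat\mu_v$ of least cost $\langle\theta_{uv},\hat\mu_{uv}\rangle$. Then $\hat\mu\in\mathcal L$.

**Lemma 1** *In any run, a sweep that starts at $\lambda$ satisfies $E(\hat\mu)\le\tilde U_\rho(\lambda)+\rho H+8Jr$.*

**Proof.** Dynamic programming gives $-\rho\log\nu^i_v=\theta^i_v+f^i_v+b^i_v+\mathrm{const}$. The messages $f_v^i$ and $b_v^i$ are the soft minima of the energy terms before and after $v$, and vanish at the respective ends of the chain. Each depends on $x_v$ through one pairwise potential, so its oscillation is at most $J$. Up to a constant, (4) sets $\lambda_v^i$ to the mean of $f^{i'}_v+b^{i'}_v$ over $i'\ni v$, minus $f_v^i+b_v^i$. Thus $\operatorname{osc}\lambda^i_v\le4J$ at all times.

By symmetry, let the sweep be increasing. Evaluate $\theta_v^i$, $b^i_v$, $q^i$ and $\tilde U_\rho^i$ at its starting point $\lambda$. For an edge $uv$ of chain $i$ with $u<v$, and for the first node $v(i)$ of the chain, set

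$$\begin{aligned}a_{uv}&=-\rho\log q^i(x_v|x_u)=\theta_{uv}+\theta^i_v+b^i_v-b^i_u,\\ a_i&=-\rho\log\nu^i_{v(i)}=\theta^i_{v(i)}+b^i_{v(i)}-\tilde U^i_\rho.\end{aligned}\tag{7}$$

Let $\pi_{uv}=\mu_u(x_u)\,q^i(x_v|x_u)$. The updates up to $u$ do not change this conditional distribution, and no node of chain $i$ is updated between $u$ and $v$. Hence the marginals of $\pi_{uv}$ are $\mu_u$ and $\nu^i_v$.

Each term of

$$A:=\sum_{uv}\langle a_{uv},\pi_{uv}\rangle+\sum_i\langle a_i,\nu^i_{v(i)}\rangle$$

is $\rho$ times a (conditional) entropy of one label, so $A\le\rho H$. Substituting (7) and using $\sum_i\lambda^i_v=0$ gives

$$A=\sum_{uv}\langle\theta_{uv},\pi_{uv}\rangle+\sum_v\langle\theta_v,\hat\mu_v\rangle+\sum_v\sum_{i\ni v}\langle\lambda^i_v+b^i_v,\nu^i_v-\mu_v\rangle-\tilde U_\rho(\lambda).$$

The double sum is at least $-5Jr$.

It remains to replace $\pi_{uv}$ by $\hat\mu_{uv}$. Let $r_v$ be the contribution of $v$ to $r$. Then $\mathrm{TV}(\mu_v,\hat\mu_v)\le r_v/N_v$, so the replacement costs at most

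$$J\big(r_u/N_u+\mathrm{TV}(\nu^i_v,\mu_v)+r_v/N_v\big).$$

A node $v$ is the smaller end of at most $N_v$ edges and the larger end of at most $N_v$ edges. These costs therefore sum to at most $3Jr$. □

**A Test for Dual Accuracy.** Lemma 1 gives a gap of order $\rho H$ only when $r$ is proportional to $\rho$. For the dual error, a fixed small residual suffices. The same phenomenon underlies $\varepsilon$-scaling for assignment and transport problems [24, 10].

**Lemma 2** *Let $P\subset\mathbb R^d_+$ be a polytope of dimension less than $d$ whose vertices have no coordinate in $(0,\kappa)$. Let $0<\eta<1$, and let $z\ge0$ be within $\eta^2\kappa/d$ of $P$ in the maximum norm. Then some $p\in P$ satisfies $(1-\eta)^2p\le z$ and has no coordinate in $(0,\eta\kappa/d)$.*

**Proof.** Write a nearest point $y\in P$ as a convex combination of at most $d$ vertices. Delete the terms of weight below $\eta/d$. The remaining sum $y'\le y$ has total weight $\alpha\ge1-\eta$, and its nonzero coordinates are at least $\eta\kappa/d$. Take $p=y'/\alpha$. If $p_j>0$, then $y_j\ge\eta\kappa/d$, and so $z_j\ge(1-\eta)y_j\ge(1-\eta)^2p_j$. □

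**Lemma 3** *Let $\delta=2^{-D}/(4D)$. If a sweep starts at $\lambda$ and has residual $r\le\delta$, then $U^*-\tilde U_\rho(\lambda)\le4\rho H$.*

**Proof.** In the $0,\pm1$ constraint matrix of $\mathcal L$, a pairwise column has norm $\sqrt2$ and a unary column has norm $\sqrt{1+\deg v}\le2^{(\deg v)/2}$. Also $\sum_v|\mathcal X_v|\deg v\le\sum_{uv}|\mathcal X_u||\mathcal X_v|$. By Hadamard's inequality all subdeterminants are at most $2^D$ in absolute value. By Cramer's rule we may take $\kappa=2^{-D}$.

Let $z_{uv}=\pi_{uv}$ and $z_v=\min_i\nu^i_v$, pointwise. Each $\pi_{uv}$ is within distance $r$ of a coupling of $\mu_u$ and $\mu_v$, so $z$ is within $r$ of $\mathcal L$ in the maximum norm. Lemma 2 with $\eta=1/2$ gives $p\in\mathcal L$ with $p\le4z$. The costs (7) are nonnegative and their messages cancel on $\mathcal L$. Hence

$$E(p)-\tilde U_\rho(\lambda)=\sum_{uv}\langle a_{uv},p_{uv}\rangle+\sum_i\langle a_i,p_{v(i)}\rangle\le4A\le4\rho H.\qquad\square$$

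## 4 SMOOTHING SCHEDULING

Step 3 of Algorithm 1 is the rule [1, Eq. (28)] with the value $\gamma=4$ recommended there. Step 4 is new. It uses Lemma 3 to lower the temperature without waiting for the primal bound. It is switched off periodically so that this bound can catch up.

---

**Algorithm 1** Diminishing smoothing with cooling and holding periods.

- Initialize: $\lambda^0=0$, $\rho_1=Jn/H$, $E^0_{\min}=\infty$.
- Iterate (for $t\ge1$):
  1. Sweep from $\lambda^{t-1}$ at temperature $\rho_t$. Obtain $\lambda^t$, the estimate $\hat\mu^t$, the residual $r_t$ and the gain $\Gamma_t$.
  2. $E^t_{\min}:=\min\{E^{t-1}_{\min},E(\hat\mu^t)\}$ and $g_t:=E^t_{\min}-\tilde U_{\rho_t}(\lambda^t)$.
  3. $\rho_{t+1}:=\min\{\rho_t,\ g_t/(8H)\}$.
  4. **If** $\lfloor\log_2t\rfloor$ is odd and $r_t\le\delta$ **then** $\rho_{t+1}:=\min\{\rho_{t+1},\rho_t/2\}$.

---

The numbers $g_t$ are positive and nonincreasing. They bound the duality gap $E^t_{\min}-U(\lambda^t)$, and hence both the primal and the dual error.

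**Theorem 1** *For every structure there are constants $C,c>0$ such that Algorithm 1 satisfies the following, for all potentials and all $t\ge1$:*

*(i) $g_t\le CJe^{-ct}$;*

*(ii) $U^*-U(\lambda^t)\le32Jn\cdot2^{-t/(8K)}$, where $K=\lceil8nH/\delta^2\rceil$;*

*(iii) $g_t\le170J\sqrt{nH/t}$.*

*Part (iii) also holds if step 4 is omitted.*

With at most $d$ labels, (iii) reads $g_t/n\le170J\sqrt{(\log d)/t}$. On a grid, $n=2|\mathcal V|$. With the $m$ edges as chains and $d,J$ fixed, (iii) gives $O(m^2/\varepsilon^2)$ sweeps of cost $O(m)$ each.

We prove (ii), (iii) and (i) in this order. Below, $T$ always denotes a power of four. Step 4 is off for $T\le t<2T$ and on for $2T\le t<4T$. By Lemma 1,

$$g_t\le\rho_tH+8Jr_t\le9Jn.\tag{8}$$

### 4.1 DECAY OF THE SMOOTHING PARAMETER

**Lemma 4** *For all $t$, $\ \sum_{t'\ge t}\Gamma_{t'}\le U^*-\tilde U_{\rho_t}(\lambda^{t-1})\le8H\rho_t$.*

**Proof.** The first inequality holds because both sweeps and cooling raise the smoothed value, which stays below $U^*$.

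We prove the second by induction. A labeling that minimizes all unary potentials shows $U^*-U(0)\le J|\mathcal E|\le Jn=H\rho_1$. With (2), this settles $t=1$. For the step, note that

$$\tilde U_{\rho_{t+1}}(\lambda^t)\ge\tilde U_{\rho_t}(\lambda^t)\ge\tilde U_{\rho_t}(\lambda^{t-1}).$$

If $\rho_{t+1}=\rho_t$, use the induction hypothesis. If $\rho_{t+1}=g_t/(8H)$, use $U^*\le E^t_{\min}$. Otherwise $\rho_{t+1}=\rho_t/2$ and $r_t\le\delta$, and Lemma 3 applies. □

**Lemma 5** *For $t\ge2T$, $\ \rho_t\le2^{1-(t-2T)/(8K)}\rho_{2T}$.*

**Proof.** Let $2T\le t\le4T-K$, and suppose that $\rho_{t+K}>\rho_t/2$. Then sweeps $t,\dots,t+K-1$ all have residual above $\delta$. By (6) each gains more than $\rho_t\delta^2/n$, contradicting Lemma 4. So $\rho_{t+K}\le\rho_t/2$, which proves the claim on $[2T,4T]$.

For $t\ge4T$, choose a power of four $T'\ge T$ with $4T'\le t<16T'$. Then $\rho_t\le\rho_{4T'}\le2^{1-2T'/K}\rho_{2T'}\le2^{1-t/(8K)}\rho_{2T}$. □

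**Proof of Theorem 1(ii).** Lemma 5 with $T=1$ gives, for all $t\ge1$,

$$H\rho_t\le4Jn\cdot2^{-t/(8K)}.\tag{9}$$

Combine this with Lemma 4 and (2). □

### 4.2 SIZE-INDEPENDENT BOUND

We count the sweeps with a large residual, as is done at fixed temperature in [5, 23].

**Proof of Theorem 1(iii).** Let $T\le a<2T$. Let $b$ be the first time in $(a,2T]$ with $g_b\le\frac34g_a$, or $b=2T$ if there is none. For $a<t<b$, step 3 gives

$$\tfrac34\rho_{a+1}\le\rho_t\le g_a/(8H).$$

By (8), $r_t\ge g_a/(16J)$. By (6), $\Gamma_t\ge3\rho_{a+1}g_a^2/(512J^2n)$. Lemma 4 now yields $b-a-1\le1366J^2nH/g_a^2$. Since $g_a\le9Jn$ and $H\ge n\log2$, we also have $1\le117J^2nH/g_a^2$. Thus $b-a\le1500J^2nH/g_a^2$.

Partition $[T,2T]$ into such intervals. The gaps at their left ends decrease by a factor $3/4$ or better and are at least $g_{2T}$. Summing the geometric series gives

$$T\le\tfrac{16}7\cdot1500\,J^2nH/g_{2T}^2 .$$

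For $t\ge2$, choose $T$ with $2T\le t<8T$. For $t=1$, use (8). The argument did not require step 4. □

### 4.3 LINEAR CONVERGENCE OF THE DUALITY GAP

By (8) and (9), we need an exponentially small residual. The obstacle is that some probabilities in $q$ can be arbitrarily small without being negligible, depending on $\theta$. We show that whenever this spoils a holding period, the number of non-negligible probabilities drops permanently. The argument is in the spirit of Tardos's variable fixing [21], although the algorithm itself fixes nothing.

In this subsection all constants, including those in $O(\cdot)$, depend only on the structure. The values of $C$ and $c$ may change from line to line.

The *slack* of $(i,x)\in I$ is $s(i,x)=E^i(x)-\min E^i\ge0$. It does not depend on $\rho$, and

$$e^{-s/\rho}/|I|\le q\le e^{-s/\rho}.\tag{10}$$

Let $s^t$ be the slack vector at $\lambda^t$, and let $s^t_{(k)}$ be its $k$-th smallest entry.

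**Lemma 6** *There is a constant $C_0$ such that $s^{2T}_{(k)}\ge C_0\rho_{2T}$ implies $s^t_{(k)}\ge\rho_{2T}$ for all $t\ge2T$.*

**Proof.** We use a truncation of the energy that Voráček and Werner [17] introduced for non-smooth message passing. For $\ell\in\mathbb R^I$ let $W(\ell)=\sum_lw_l\ell_{(l)}$, where $w_l=n^{k-l}$ for $l\le k$ and $w_l=0$ for $l>k$. Note that $w_l\ge(n-1)\sum_{l'>l}w_{l'}$.

Fix a node $v$ and one of its labels. For each $i\ni v$, consider the group of entries $\ell(i,x)$ in which $v$ takes this label. Let $m^i$ be its minimum, and let $\bar m$ be the mean of the $m^i$. *Averaging* adds $\bar m-m^i$ to group $i$.

Averaging does not decrease $W$. To see this, move the groups at constant speeds $\bar m-m^i$ for unit time. Let $h$ be the largest speed, and assume $h>0$, since otherwise nothing moves. The speeds sum to zero, so all are at least $-(n-1)h$. Before time one, the least entry of a fastest group is below $\bar m$, while every entry with negative speed is above $\bar m$. If the former has rank $l$, then, except at finitely many times, the derivative of $W$ is at least

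$$h\Big(w_l-(n-1)\sum_{l'>l}w_{l'}\Big)\ge0.$$

Now take $\ell=-\rho\log q$, which is within $O(\rho)$ of $s$ by (10). The update of $v$ adds

$$\rho\log\nu^i_v(x_v)-\frac{\rho}{N_v}\sum_{i'\ni v}\log\nu_v^{i'}(x_v)+\rho\log Z_v$$

to $\ell(i,x)$. Here $-\rho\log\nu^i_v(x_v)=m^i+O(\rho)$, and $|\rho\log Z_v|\le8H\rho$ by (5) and Lemma 4. So the update equals averaging for all labels of $v$, up to an error $O(\rho)$. As $W$ is Lipschitz, $W(s^t)\ge W(s^{t-1})-C\rho_t$.

Lemma 5 gives $\sum_{t>2T}\rho_t\le C\rho_{2T}$, so $W(s^t)\ge W(s^{2T})-C\rho_{2T}$ for all $t\ge 2T$. The claim follows from $s_{(k)}\le W(s)\le n^{|I|}s_{(k)}$. □

Call the rank $k$ *frozen at $T$* if $s^{2T}_{(k)}\ge C_0\rho_{2T}$. For $B\subseteq I$, let $\mathcal P_B$ be the set of points of $\mathcal P$ supported in $B$.

We use Hoffman's bound [19]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system, with a constant that depends only on this system. There are finitely many sets $\mathcal P_B$, and none depends on $\theta$.

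**Lemma 7** *There are constants $T_0,C,c>0$ such that $g_{2T}\le CJe^{-cT}$ for all powers of four $T\ge T_0$, with at most $|I|$ exceptions.*

**Proof.** Let $k(T)$ be the least rank frozen at some power of four smaller than $T$, or $|I|+1$ if there is none. We show that either the bound holds, or a rank below $k(T)$ is frozen at $T$. The latter can happen at most $|I|$ times.

If $\rho_{t+1}<\rho_t$ for some $t\in[T,2T)$, then $g_t<8H\rho_t$, and (9) gives the bound. So assume $\rho_T=\dots=\rho_{2T}=\rho$. Let $q^t$ be the Gibbs vector at $\lambda^t$ and $\rho$.

If $k(T)$ was frozen at $T'\le T/4$, Lemmas 5 and 6 give $s^t_{(k(T))}/\rho\ge2^{T/(16K)-1}\ge T$ for $T\le t\le2T$, provided $T_0$ is large. By (10),

$$\text{fewer than }k(T)\text{ entries of }q^t\text{ exceed }e^{-T}\qquad(T\le t\le2T).\tag{11}$$

This also holds trivially if $k(T)=|I|+1$.

During sweep $t$ the vector $q$ moves by at most $2r_t$ in the $\ell_1$ norm, and the marginals at each node agree at some moment of the sweep. So $q^{t-1}$ violates the constraints of $\mathcal P$ by $O(r_t)$. For $T<t\le2T$ and $\mathcal P_B\ne\emptyset$, Hoffman's bound and (6) give

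$$\operatorname{dist}(q^{t-1},\mathcal P_B)\le C\Big(\sqrt{\Gamma_t/\rho}+\sum_{j\notin B}q^{t-1}_j\Big).\tag{12}$$

*Choice of a support.* Fix a constant $\eta>0$ so small that

$$\omega:=-2|\mathcal C|\log(1-\eta)\le e^{-C_0}/|I|.$$

By Lemma 4, some $t_0\in(T,3T/2]$ has $\Gamma_{t_0}/\rho\le16H/T$. For large $T_0$, (12) with $B=I$ allows us to apply Lemma 2 to $\mathcal P$ and $q^{t_0-1}$. We obtain $p\in\mathcal P$ with $(1-\eta)^2p\le q^{t_0-1}$, whose nonzero entries are bounded below by a positive constant. Let $B$ be its support.

We have $\mathrm{KL}(p\|q^{t_0-1})\le\omega$, and sweeps only decrease this divergence. In the expansion

$$\mathrm{KL}(p\|q)=\sum_j\big(p_j\log(p_j/q_j)-p_j+q_j\big)$$

all terms are nonnegative. Hence, for a constant $\tau>0$ and all $t_0-1\le t\le2T$,

$$\sum_{j\notin B}q^t_j\le\omega,\qquad q^t_j\ge p_je^{-1-\omega/p_j}\ge\tau\quad(j\in B).\tag{13}$$

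*Case $|B|+1<k(T)$.* By (10) and (13), all entries of $s^{2T}$ outside $B$ are at least $C_0\rho$. So the rank $|B|+1$ is frozen at $T$.

*Case $|B|+1\ge k(T)$.* We may assume $e^{-T_0}<\tau$. Then (11) and (13) force $q^t_j\le e^{-T}$ for all $j\notin B$ and $t_0-1\le t\le2T$. We finish with an error-bound argument of the type used in [20].

Let $d_t=\min_{p'\in\mathcal P_B}\mathrm{KL}(p'\|q^t)$. By (3), $d_{t-1}-d_t=\Gamma_t/\rho$. For $t_0\le t\le2T$, let $p'$ be the point of $\mathcal P_B$ nearest to $q=q^{t-1}$. The inequality $\log x\le x-1$, together with (12) and (13), gives

$$d_{t-1}\le\sum_{j\in B}\frac{(p'_j-q_j)^2}{q_j}+\sum_{j\notin B}q_j\le C\big(\Gamma_t/\rho+e^{-T}\big),$$

where we take $C>1$. Therefore $d_t\le(1-1/C)d_{t-1}+e^{-T}$. Starting from $d_{t_0-1}\le\omega$, at least $T/2$ such steps give

$$\Gamma_{2T}/\rho\le d_{2T-1}\le Ce^{-cT}.$$

The bound on $g_{2T}$ follows from (6), (8) and (9). □

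**Proof of Theorem 1(i).** Let $t\ge8\cdot4^{|I|}T_0$, where $T_0\ge1$. The $|I|+1$ largest powers of four with $2T\le t$ all exceed $t/(8\cdot4^{|I|})$. One of them satisfies the bound of Lemma 7, and $g_t\le g_{2T}$. For smaller $t$, use (8) and enlarge $C$. □

## 5 WORST-CASE EVALUATION

We now consider arbitrary schedules $\rho_1\ge\rho_2\ge\dots>0$, with one sweep per term. The schedule may depend on the model, so all the strategies of [1], started at $\lambda=0$, are included.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every $m\ge1$ there is a model on a subgraph of the grid, decomposed into horizontal and vertical chains, with $8m+1$ nodes, at most six labels and $J=1$, such that every schedule has*

$$U^*-U(\lambda^t)\ge\sigma:=3^{-m}/4\qquad\text{for all }1\le t\le c\,9^m/m.$$

Here $D=O(m)$. Consequently no diminishing schedule achieves an error bound $\mathrm{poly}(D)\,J\,t^{-\alpha}$ with $\alpha>1/2$. Likewise, a bound of the form in Theorem 1(ii) requires $K=2^{\Omega(D)}$, and Algorithm 1 attains $K=2^{O(D)}$ on grids.

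**The Model.** We use cycles to impose linear equations on marginals, an idea from the universality theorem of Průša and Werner [22].

The model has two halves and a central node $o$ with labels $\pm1$. All other nodes have labels $(s,j)\in\{\pm1\}\times\mathbb Z_3$. Define

$$R(s,j)=(s,j+1),\qquad \mathrm{in}(s,j)=s,\qquad \mathrm{out}(s,j)=\begin{cases}s,&j\ne0,\\-s,&j=0.\end{cases}$$

Each edge carries a relation, and its potential is $0$ if the relation holds and $1$ otherwise.

The first half is a horizontal row of $m$ disjoint unit squares.

- Three sides of each square carry equality. The fourth carries $x'=Rx$.
- One horizontal *link* joins each square to the *entry node* of the next, with the relation $\mathrm{out}(x)=\mathrm{in}(x')$.
- A last link joins square $m$ to $o$, with the relation $\mathrm{out}(x)=x_o$. The links alternate between the two grid rows.
- One node of the first square is its entry node and has the unary potential $-\sigma\,\mathrm{in}(x)$. The other unary potentials vanish.

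Place $o$ at position $(2m+1,2m+1)$, and the first half in rows $2m+1,2m+2$ and columns $1,\dots,2m$. The second half is its transpose, with $x_o$ replaced by $-x_o$. Nodes are ordered row by row, and the chains are the maximal horizontal and vertical paths. Each chain has at most two sides of squares and one link. Each node lies in two chains, so $H=O(m)$.

**Lemma 8** *In this model $U^*=0$. For every schedule there are numbers $y_t$ with*

$$U(\lambda^t)\le-2\sigma+8\sigma y_t,\qquad |y_t|\le\sum_{t'\le t}\Big(\tfrac12\Gamma_{t'}+\sqrt{\rho_{t'}\Gamma_{t'}}\Big).\tag{14}$$

**Proof.** *The optimum.* Uniform node marginals admit couplings of cost zero, so $U^*\le0$. Conversely, let $\mu\in\mathcal L$ and consider one half. Let $z_k$ be the mean of $\mathrm{in}$ at the entry node of square $k$. Let $z_{m+1}$ be the mean of $x_o$ in the first half, and of $-x_o$ in the second.

Let $\alpha$ be the marginal at the entry node of square $k$, and let $V_k$ be the pairwise energy of that square. Going around the square gives $\mathrm{TV}(\alpha,R\alpha)\le V_k$, and its four node marginals are within $V_k$ of $\alpha$. They are thus within $2V_k$ of $(\alpha+R\alpha+R^2\alpha)/3$, under which $\mathrm{out}$ has mean $z_k/3$. If $V'_k$ is the energy of the outgoing link, we obtain

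$$|z_{k+1}-z_k/3|\le4V_k+2V'_k.$$

Iterate this inequality and add the two halves, so that the terms $z_{m+1}$ cancel. The sum $z$ of the two values of $z_1$ then satisfies $3^{-m}z\le4V$, where $V$ is the total pairwise energy. Hence $E(\mu)=V-\sigma z\ge0$.

*The central update.* Updates of nodes that share no chain commute. So a sweep is equivalent to processing the two halves in mirrored order, with $o$ last or first. The symmetry between the halves therefore holds whenever $o$ is updated.

At such a moment the two marginals at $o$ are proportional to $e^{hx_o/\rho}$ and $e^{-hx_o/\rho}$ for some $h$. By (4), the dual variables at $o$ keep the form $\pm yx_o$, and $y$ changes by $h$. Let $y_t$ be its value after sweep $t$. By (5), this update gains $2\rho\log\cosh(h/\rho)\le\Gamma_t$. Since

$$\operatorname{arcosh}e^u=u+\log\big(1+\sqrt{1-e^{-2u}}\big)\le u+\sqrt{2u},$$

we get $|h|\le\Gamma_t/2+\sqrt{\rho_t\Gamma_t}$. This is the second part of (14).

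*The dual value.* In both halves, give each node of square $k$ the distribution in which $s$ has mean $3^{1-k}$ and $j$ is independent and uniform. Give $x_o$ the mean $3^{-m}$ in its first chain and $-3^{-m}$ in its second. Each chain has a distribution with these marginals and zero pairwise cost. In the sum of the expected chain energies, the dual terms cancel except at $o$. Thus $U(\lambda^t)\le-2\sigma+2\cdot3^{-m}y_t$. □

**Bounding the Gains.** By (14), the error is at least $\sigma$ while $y_t\le1/8$. The next lemma shows that high temperatures cannot move $y_t$ quickly either.

**Lemma 9** *For every schedule, $\sum_t\Gamma_t=O(m\sigma)$ and $\sum_t\rho_t\Gamma_t=O(m\sigma^2)$, with absolute constants.*

**Proof.** Put $\beta=1/\rho$. Let $A^i\ge0$ be the pairwise energy of chain $i$, and let $p^i_\beta=e^{-\beta A^i}/Z^i_\beta$. Each matrix $e^{-\beta\theta_{uv}}$ has constant row sums and constant column sums. So all node marginals of $p_\beta$ are uniform, and $p_\beta\in\mathcal P$. Define

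$$\Phi(\lambda,\beta)=\beta^{-2}\,\mathrm{KL}(p_\beta\|q).$$

By (3), sweep $t$ lowers $\Phi$ by $\rho_t\Gamma_t$. At $\lambda=0$, only four chains have a unary term, each of range $\sigma$. Hoeffding's lemma bounds each of their divergences by $\beta^2\sigma^2/8$. Hence $\Phi(0,\beta)\le\sigma^2/2$ for all $\beta$.

*Effect of cooling.* For one chain, put $F=E^i+\xi$ with $\xi\in\mathbb R$, and $u=e^{-\beta F}/Z^i_\beta$. The divergence $\mathrm{KL}(p^i_\beta\|q^i)$ is the minimum over $\xi$ of $\sum_x(p^i_\beta\log(p^i_\beta/u)-p^i_\beta+u)$. By Taylor's formula, the contribution of the chain to $\Phi$ is

$$\min_\xi\ \frac1{Z^i_\beta}\sum_x\int_{A^i(x)}^{F(x)}(F(x)-w)\,e^{-\beta w}\,dw.\tag{15}$$

Each integral equals that of $|F(x)-w|e^{-\beta w}$ over the interval between its limits. If $F(x)<0$, it is at least $F(x)^2/2$. Since $Z^i_\beta\le6^4$, the minimizing $\xi$ gives $F\ge-51\sqrt\Phi$. Thus $w\ge-51\sqrt\Phi$ on all intervals of integration.

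Let $\zeta(\beta)=(1+5e^{-\beta})^2(1+e^{-\beta})\in[1,72]$. Up to a constant, $Z^i_\beta$ is a product of some of these three factors. Using the same $\xi$ in (15) at $\beta'\ge\beta$ therefore gives

$$\Phi(\lambda,\beta')\le\frac{\zeta(\beta)}{\zeta(\beta')}\exp\Big(51(\beta'-\beta)\sqrt{\Phi(\lambda,\beta)}\Big)\,\Phi(\lambda,\beta).\tag{16}$$

*Temperatures at least $\bar\rho:=510\sigma$.* Let $\Psi$ be the current $\Phi$ plus the sum of $\rho_t\Gamma_t$ over past sweeps. Sweeps preserve $\Psi$, and cooling multiplies it by at most the factor in (16). As long as $\Psi\le100\sigma^2$, these factors have product at most $72e^{510\sigma/\bar\rho}=72e$. By induction, $\Psi\le36e\,\sigma^2<100\sigma^2$ throughout this phase, including a final notional cooling to $\bar\rho$. These sweeps therefore satisfy $\sum\rho_t\Gamma_t\le100\sigma^2$ and $\sum\Gamma_t\le\sigma$.

*Temperatures below $\bar\rho$.* Let $\lambda$ be the point at which this phase starts, possibly $0$. Then $\Phi(\lambda,1/\bar\rho)\le100\sigma^2$, and (3) gives $\tilde U_{\bar\rho}(\lambda)\ge U^*-\bar\rho H-\sigma$. The remaining gains sum to at most $\bar\rho H+\sigma=O(m\sigma)$. Multiplying by $\bar\rho$ bounds the remaining sum of $\rho_t\Gamma_t$. □

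**Proof of Theorem 2.** By (14), Lemma 9 and the Cauchy–Schwarz inequality, $|y_t|=O\big(3^{-m}(m+\sqrt{mt})\big)$. For small $c$, the condition $1\le t\le c\,9^m/m$ forces $m$ to be large and makes this at most $1/8$. Then $U(\lambda^t)\le-\sigma=U^*-\sigma$. □

**Admissible Schedules.** The same tools extend the criterion of [12] from Sinkhorn's algorithm to S-TRWS.

**Corollary 1** *A nonincreasing schedule with $\rho_t\to0$ gives $U(\lambda^t)\to U^*$ on every model if and only if $\sum_t\rho_t=\infty$.*

**Proof.** The total gain is finite, so $\sum_t\rho_tr_t^2<\infty$ by (6). If $\sum_t\rho_t=\infty$, then $\liminf r_t=0$. The sequence $U^*-\tilde U_{\rho_t}(\lambda^t)$ is nonincreasing, so it tends to zero by Lemma 1.

If $\sum_t\rho_t<\infty$, take the model with $m=1$ and multiply its potentials by $M$. This is equivalent to dividing the temperatures by $M$. Since $U(0)\ge-2\sigma$, the total gain is then at most $2\sigma+H\rho_1/M$. By (14) and Cauchy–Schwarz, $\sup_t|y_t|\le\sigma+o(1)$ as $M\to\infty$. As $\sigma=1/12<1/8$, the error stays bounded away from zero for large $M$. □

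The proof of [1, Thm. 4] reduces convergence to the property $\rho_t\to0$. Corollary 1 shows that this property alone does not suffice. Our proofs do not rely on that theorem.

## 6 CONCLUSIONS

With a suitable diminishing schedule, unmodified S-TRWS sweeps close the duality gap of the LP relaxation at a linear rate that does not depend on the potentials. The same schedule has a size-independent $O(1/\sqrt t)$ rate, whose exponent no diminishing schedule can improve.

The constants of Theorem 1(i) are not explicit, and the threshold $\delta$ is a worst-case value. For large models at moderate precision, Theorem 1(iii) is the relevant guarantee.

## References

[1] B. Savchynskyy, S. Schmidt, J. Kappes, C. Schnörr. Efficient MRF energy minimization via adaptive diminishing smoothing. *UAI*, 2012. arXiv:1210.4906.

[2] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Trans. PAMI*, 2006.

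[3] T. Meltzer, A. Globerson, Y. Weiss. Convergent message passing algorithms: a unifying view. *UAI*, 2009.

[4] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Trans. PAMI*, 2007.

[5] O. Meshi, T. Jaakkola, A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. *NIPS*, 2012.

[6] J. N. Lee, A. Pacchiano, M. I. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. arXiv:1907.01127.

[7] J. N. Lee, A. Pacchiano, P. Bartlett, M. I. Jordan. Accelerated message passing for entropy-regularized MAP inference. *ICML*, 2020.

[8] G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372.

[9] G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.

[10] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 2019.

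[11] L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620.

[12] D. Lipinski, M. Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984.

[13] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[14] B. Savchynskyy, S. Schmidt, J. Kappes, C. Schnörr. A study of Nesterov's scheme for Lagrangian decomposition and MAP labeling. *CVPR*, 2011.

[15] Y. Xu, Y. Yan, Q. Lin, T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. *NIPS*, 2016.

[16] R. Cole, C. Hertrich, Y. Tao, L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

[17] V. Voráček, T. Werner. Convergence of some convex message passing algorithms to a fixed point. *ICML*, 2024.

[18] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

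[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[20] Z.-Q. Luo, P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 1992.

[21] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 1986.

[22] D. Průša, T. Werner. Universality of the local marginal polytope. *IEEE Trans. PAMI*, 2015.

[23] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NIPS*, 2017.

[24] D. P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*, 1988.
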